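# Approximating interval null hypotheses: exact criteria for Bayes factors under bounded alternatives

Claude

*Autonomous unpublished manuscript*

**Summary**

We compare the Bayes factor of a simple null hypothesis with that of a shrinking neighbourhood of it. The data are i.i.d., with a density bounded above and below relative to the null. For arbitrary priors, and neighbourhoods satisfying a Lindeberg condition, we give a necessary and sufficient condition for the ratio of the two factors to tend to one uniformly. For Kullback–Leibler neighbourhoods and log-concave priors on log-densities that are locally flat in at least one direction, the condition becomes explicit. The scale $n^{-2}$ found by Rousseau (2007) then constrains the mean distance to the boundary of the neighbourhood, which can be far smaller than its radius. For stationary Gaussian process priors of regularity $\alpha$ on the $d$-dimensional torus, with a uniform null, the approximation holds exactly when the radius is $o(n^{-4\alpha/(2\alpha+d)})$. For these priors we also find the limit of the ratio at and above the threshold.

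*Keywords and Phrases:* Bayes factors; Gaussian process priors; Interval null; Log-concavity; Point null.

## 1. INTRODUCTION

A test of $f=f_0$ is often run in place of a test that $f$ lies within a tolerance $\epsilon$ of $f_0$. Given $n$ observations with density $f$, there are thus two problems:

- *Interval null hypothesis:* $f\in S_n$ against $f\notin S_n$, where $S_n$ is a neighbourhood of $f_0$ of radius $\epsilon_n$. Its Bayes factor is $B_n$.
- *Point null hypothesis:* $f=f_0$ against $f\ne f_0$. Its Bayes factor is $B_n^\star$.

Berger and Delampady (1987) bounded the error made by this substitution in the normal model, and Verdinelli and Wasserman (1996) studied the limit $\epsilon\to0$ more generally. The closest work to ours is Theorem 1 of Rousseau (2007), where the tolerance shrinks with $n$. Under conditions on ratios of prior masses, she proves two lower bounds. The ratio $B_n/B_n^\star$ stays away from zero when $\epsilon_n$ is of order $1/n$, and it diverges under some alternative when the Kullback–Leibler radius satisfies $n^2\epsilon_n\to\infty$. These conditions are sufficient ones, and they are verified for smooth parametric families and sieve priors.

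Later work has mostly considered other regimes. Morey and Rouder (2011) develop Bayes factors for fixed intervals. Ly and Wagenmakers (2022) describe the large sample behaviour for a fixed narrow prior around the null. Kania et al. (2025) determine how much tolerance frequentist minimax tests can afford. We know of no earlier necessary and sufficient condition for $B_n/B_n^\star\to1$ in infinite-dimensional models.

We obtain such conditions when the true density is bounded above and below relative to $f_0$. Section 2 treats arbitrary priors under a Lindeberg condition on $S_n$. Section 3.1 treats Kullback–Leibler neighbourhoods and log-concave priors with a flat direction, for which the criterion involves only two features of the prior. Section 3.2 gives the threshold and the limit of the ratio for stationary Gaussian process priors with polynomially decaying spectrum. Their threshold is polynomially larger than $n^{-2}$. Section 4 discusses the scope of the results, and the main proofs are in the Appendix.

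## 2. WHEN DO THE TWO BAYES FACTORS AGREE?

### 2.1. Notation and setting

All densities are taken with respect to the null distribution $P_0$, so that $f_0=1$. We write $Qg$ for $\int g\,dQ$, and likewise for integrals under priors. Norms refer to $P_0$. Set
$$K(f)=-P_0\log f,\qquad h^2(f,f')=P_0(\sqrt f-\sqrt{f'})^2 .$$
Recall that $h^2(f,1)\le\min\{K(f),\|f-1\|_1\}$ and $\|f-1\|_1^2\le2K(f)$.

The observations $X=(X_1,\dots,X_n)$ are i.i.d. from a distribution $Q$ with density $q$, which need not lie in the support of the prior. For $H>1$ let
$$\mathcal Q_H=\{Q:\ 1/H\le q\le H\},\qquad \mathcal G=\{g:\ |g|\le1,\ P_0g=0\}.$$

Let $\pi$ be a prior and $S_n$ measurable sets with $0<\lambda_n=\pi(S_n)\to0$. With $L_n(f)=\prod_{i\le n}f(X_i)$, the Bayes factors are
$$B_n=\frac{(1-\lambda_n)\int_{S_n}L_n\,d\pi}{\lambda_n\int_{S_n^c}L_n\,d\pi},\qquad B_n^\star=\frac1{\int L_n\,d\pi}.$$
Their denominators are assumed almost surely positive. We call the approximation **valid** if $B_n/B_n^\star\to1$ in probability, uniformly over $Q\in\mathcal Q_H$, for every $H$.

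Let $\nu_n=\pi(\cdot\mid S_n)$ and $R_n=\nu_n(L_n)$. Then
$$\frac{B_n}{B_n^\star}=\frac{(1-\lambda_n)R_n}{1-\pi(S_n\mid X)},\qquad \pi(S_n\mid X)=\lambda_nR_nB_n^\star. \tag{1}$$
Our criterion uses the deterministic quantities
$$M_n(Q)=E_QR_n=\int(Qf)^n\,d\nu_n(f),\qquad \kappa_n(H)=\sup_{Q\in\mathcal Q_H}\log M_n(Q).$$
Since $M_n(P_0)=1$, we have $\kappa_n(H)\ge0$.

Two elementary bounds will be useful. First, if $g\in\mathcal G$ and $Q_\pm\in\mathcal Q_2$ have densities $1\pm g/2$, the binomial formula gives
$$M_n(Q_+)+M_n(Q_-)\ge2+\tfrac14n(n-1)\,\nu_n[(P_0fg)^2]. \tag{2}$$
Second, for $Q\in\mathcal Q_H$,
$$-Q\log(f/Qf)\le Q(f-1-\log f)\le HK(f). \tag{3}$$
The ratio $R_n/M_n(Q)$ has mean one and is a mixture of the products $\prod_i\{f(X_i)/Qf\}$. If $K\le\epsilon_n$ on $S_n$, Jensen's inequality and (3) therefore give
$$E_Q\big|\log\{R_n/M_n(Q)\}\big|\le nH\epsilon_n+2. \tag{4}$$

### 2.2. A criterion for arbitrary priors

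**Theorem 1.** *Assume the Lindeberg condition*
$$\sup_{f\in S_n}nP_0\big[|f-1|\,\mathbf 1_{|f-1|>\eta}\big]\to0\quad\text{for every }\eta>0. \tag{L}$$

- *(i) If $\kappa_n(H)$ is bounded for every $H$, then $\sup_{Q\in\mathcal Q_H}E_Q|R_n-M_n(Q)|\to0$ for every $H$.*
- *(ii) If $\kappa_n(H)\to\infty$ for some $H$, there are $Q_n\in\mathcal Q_{2H}$ under which $B_n/B_n^\star\ge e^{\kappa_n(H)}$ with probability tending to one.*
- *(iii) The approximation is valid if and only if, for every $H$, both $\kappa_n(H)\to0$ and $\lambda_nB_n^\star\to0$ in probability uniformly on $\mathcal Q_H$.*

See Appendix 5.2 for the proof.

*Remark 1.* Condition (L) holds if $\sup_{S_n}\|f-1\|_\infty\to0$, however slowly. It also holds in every model if $K\le\epsilon_n=o(1/n)$ on $S_n$, because $|f-1|\mathbf 1_{|f-1|>\eta}\le C_\eta(\sqrt f-1)^2$. The second condition in (iii) says that the point null Bayes factor is small compared with the prior odds against $S_n$.

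*Remark 2.* Rousseau's conclusions are obtained from lower bounds on $R_n$. When $K\le\epsilon_n=O(1/n)$ on $S_n$ and $Q\in\mathcal Q_H$, inequality (4) characterizes those bounds even without (L). The variable $R_n$ stays away from zero, or diverges, in probability exactly when $M_n(Q)$ does. The work in Theorem 1 lies in identifying the limit and in allowing $n\epsilon_n\to\infty$.

The criterion limits what any prior on smooth densities can achieve.

**Corollary 2.** *Let $P_0$ be uniform on $[0,1]^d$. Suppose that the $S_n$ lie in a fixed Hölder ball of order $\alpha>0$ and that $\sup_{S_n}\|f-1\|_1\to0$. If the approximation is valid, then*
$$\nu_n\big(\|f-1\|_2^2\big)=o\big(n^{-4\alpha/(2\alpha+d)}\big).$$

*Proof.* By the Arzelà–Ascoli theorem, $\sup_{S_n}\|f-1\|_\infty\to0$, so (L) holds. Theorem 1 and (2) give $\gamma_n:=\sup_{\mathcal G}\nu_n[(P_0fg)^2]=o(n^{-2})$.

Divide $[0,1]^d$ into $N$ equal cubes. Let $(\phi_i)$ be the orthonormal system formed by the rescaled Legendre polynomials of degree less than $\alpha$ on each cube. Every sum $\sum_i\pm\phi_i$ is bounded by $C\sqrt N$, so it belongs to $\mathcal G$ after centring and rescaling. Averaging over the signs gives
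$$\nu_n\Big(\sum_i\{P_0(f-1)\phi_i\}^2\Big)\le CN\gamma_n .$$
By Taylor's formula, the squared distance from $f-1$ to the span of the $\phi_i$ is at most $CN^{-2\alpha/d}$. It remains to optimize over $N$. ∎

## 3. UNDERSTANDING THE TOLERANCE UNDER LOG-CONCAVE PRIORS

### 3.1. An explicit criterion

Let $\mathbb W$ be a separable Banach space of measurable functions $w$ with $P_0w=0$, on which point evaluations and the inclusion in $L^1(P_0)$ are continuous. Put
$$\Phi(w)=\log P_0e^w,\qquad f_w=e^{w-\Phi(w)},$$
so that $K(f_w)=\Phi(w)$. We now regard $\pi$ as a Borel probability on $\mathbb W$ under which $\Phi$ is almost surely finite. Write
$$S(\epsilon)=\{\Phi\le\epsilon\},\qquad F(\epsilon)=\pi(S(\epsilon)),\qquad \nu^\epsilon=\pi(\cdot\mid S(\epsilon)).$$
In this section $S_n=S(\epsilon_n)$ with $0<\epsilon_n\to0$.

Call a bounded $u\in\mathbb W$ a *flat direction* if for every $\eta>0$ there is $\epsilon_0>0$ such that
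$$e^{-\eta}\pi(A)\le\pi(A+su)\le e^\eta\pi(A)\quad\text{for all Borel }A\subset S(\epsilon_0),\ |s|\le\epsilon_0 .$$
This replaces the usual requirement of a prior density that is positive and continuous at the null. Flat directions form a vector space, since $\Phi(w+su)\le\Phi(w)+|s|\|u\|_\infty$. We assume:

- **(A1)** $F(\epsilon)>0$ for all $\epsilon>0$, and $\pi$ is log-concave: $\pi((1-t)A+tA')\ge\pi(A)^{1-t}\pi(A')^t$ for compact $A,A'$ and $0<t<1$.
- **(A2)** There is a flat direction $u$ with $P_0u^2=1$.

The translates of $\{\Phi=0\}$ along $u$ are disjoint. Hence (A2) gives $F(0+)=0$, so $\lambda_n\to0$. Define
$$\tau(\epsilon)=\nu^\epsilon(\epsilon-\Phi)=\frac1{F(\epsilon)}\int_0^\epsilon F(t)\,dt,\qquad \beta(\epsilon)=\Big\|\int f_w\,d\nu^\epsilon(w)-1\Big\|_1 .$$
Thus $\tau$ is the mean gap between the divergence and the tolerance, and $\beta$ is the bias of the conditioned prior. Set
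$$\Delta_n(\epsilon)=n\big\{\sqrt{\tau(\epsilon)}+\beta(\epsilon)\big\}.$$

**Theorem 3.** *Assume (A1) and (A2).*

- *(i) If $\Delta_n(\epsilon_n)\to0$, the approximation is valid. If $\Delta_n(\epsilon_n)$ is bounded and does not tend to zero, it is not valid.*
- *(ii) The approximation is valid for every sequence of tolerances $0<\epsilon_n'\le\epsilon_n$ if and only if $\sup_{0<\epsilon\le\epsilon_n}\Delta_n(\epsilon)\to0$.*
- *(iii) Suppose also that $\{g\in L^2(P_0):P_0g=0\}$ is infinite-dimensional and that the flat directions are dense in it. If $n^2\tau(\epsilon_n)\to\zeta<\infty$ and $n\beta(\epsilon_n)\to0$, then for every $Q\in\bigcup_H\mathcal Q_H$, in $Q$-probability,*
$$\frac{B_n}{B_n^\star}\to\exp\Big\{\frac\zeta2\,\chi^2(Q,P_0)\Big\},\qquad \chi^2(Q,P_0)=P_0(q-1)^2. \tag{5}$$

See Appendix 5.3 for the proof. Neither (L) nor a condition on $B_n^\star$ is needed.

*Example 1 (Exponential families).* Let $w=\sum_{j\le k}\theta_je_j$, where the $e_j$ are bounded, centred and orthonormal. Give $\theta$ a log-concave density that is positive and continuous at $0$. Since $\Phi(w)\sim|\theta|^2/2$, we have $F(\epsilon)\sim C\epsilon^{k/2}$ and
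$$\tau(\epsilon)\sim\frac{2\epsilon}{k+2}.$$
As $\beta(\epsilon)\le\sqrt{2\epsilon}$, it follows that $\Delta_n(\epsilon)\asymp n\sqrt\epsilon$. We recover the scale $n^{-2}$, because in fixed dimension $\tau$ and $\epsilon$ have the same order.

### 3.2. Gaussian process priors

Let $P_0$ be uniform on the $d$-dimensional torus. Let $(e_j)$ be the non-constant real trigonometric orthonormal system, ordered by increasing modulus of the frequency. For $\alpha>0$, let $\pi$ be the law of the continuous process
$$w=\sum_{j\ge1}\sigma_j\xi_je_j,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,1),\qquad \sigma_j\asymp j^{-1/2-\alpha/d}. \tag{6}$$
The sine and cosine of each frequency share the same $\sigma_j$, so $w$ is stationary.

**Theorem 4.** *For the prior (6), $\tau(\epsilon)\asymp\epsilon^{1+d/(2\alpha)}$ as $\epsilon\to0$. For any $\epsilon_n\to0$:*

- *(i) The approximation is valid if and only if $\epsilon_n=o\big(n^{-4\alpha/(2\alpha+d)}\big)$.*
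- *(ii) If $n^2\tau(\epsilon_n)\to\zeta\in[0,\infty]$, then (5) holds for every $Q\in\bigcup_H\mathcal Q_H$ other than $P_0$. The limit is $+\infty$ when $\zeta=\infty$.*

See Appendix 5.4 for the proof.

*Remark 3.* Throughout the range $n^{-2}\ll\epsilon_n\ll n^{-4\alpha/(2\alpha+d)}$, the ratio tends to one under every positive continuous density. So the divergence in part (ii) of Rousseau's theorem does not extend to these priors, and her prior mass condition must fail for them. When $\alpha<d/2$, the approximation remains valid even for some tolerances much larger than $1/n$.

## 4. DISCUSSION

The threshold in Theorem 4 is the square of the usual rate $n^{-2\alpha/(2\alpha+d)}$ for the squared estimation error, just as $n^{-2}$ is the square of the parametric rate. The same exponent appears in Corollary 2, for every prior on a Hölder ball. These results support Rousseau's qualitative conclusion that the admissible tolerance is much smaller than the estimation error, and they give its size in nonparametric problems.

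Our results concern simple null hypotheses and true distributions in the classes $\mathcal Q_H$. Rousseau's lower bounds also apply to unbounded likelihood ratios under moment conditions, and we do not improve on them there. The alternatives in Theorem 1(ii) may depend on $n$, whereas Theorem 4 gives divergence under each fixed alternative in these classes.

## 5. APPENDIX

Below, $n$ is large and is often dropped from the notation. Constants $c,C>0$ do not depend on $n$ or on $Q\in\mathcal Q_H$. Uniform statements are proved by letting $Q$ vary with $n$. All arguments also apply along subsequences.

### 5.1. A lower bound for mixtures of likelihood ratios

The following lemma combines the second moment method (see Ingster and Suslina, 2003) with a stopping time. Controlling the logarithm of such a martingale by the overlap of two posterior draws is an idea familiar from directed polymers (Carmona and Hu, 2002).

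**Lemma 5.** *Let $0<r_n\to0$, $D_n\ge1$, and fix $\delta\in(0,1]$. Let $\mu_n$ be priors such that*
$$nP_0\big[|f-1|\mathbf 1_{|f-1|>r_n}\big]\le r_n\quad\mu_n\text{-a.s.} \tag{7}$$
*and $\sup_{g\in\mathcal G}\mu_n(e^{\delta nP_0fg})\le e^{D_n}$. Then for every $b>0$ and $H>1$,*
$$\sup_{Q\in\mathcal Q_H}Q^n\Big[\mu_n\big\{L_n(f)/(Qf)^n\big\}<e^{-bD_n}\Big]\to0 .$$

*Proof.* Let $\tilde f=\min(f,1+r)$. Then $P_0(f-\tilde f)\le r/n$ and $f/Qf\ge(1-H^2r/n)\tilde f/Q\tilde f$. Since $b$ is arbitrary, it suffices to prove the claim for $\tilde f$, which we rename $f$. It need not integrate to one. The exponential moment bound becomes $e^{D+1}$, and $|Qf-1|\le2Hr$.

Put $v_f=f/Qf$ and $\rho(f,f')=Q[(v_f-1)(v_{f'}-1)]$. Write $f'-1=a_1-a_2$, where
$$a_1=\max(f'-1,-r),\qquad a_2=(1-r-f')_+ .$$
Then $|a_1|\le r$ and $P_0a_2\le r/n$. The function $g_{f'}=q(a_1-Qa_1)/(2Hr)$ belongs to $\mathcal G$, and
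$$\operatorname{Cov}_Q(f,a_1)=2Hr\,P_0fg_{f'},\qquad|\operatorname{Cov}_Q(f,a_2)|\le2Hr/n .$$
Hence $n|\rho|\le4Hr(n|P_0fg_{f'}|+1)$. With $s=\delta/(4Hr)\to\infty$, we obtain
$$\mu^{\otimes2}(e^{sn\rho})\le e^{4D}. \tag{8}$$

Let $W_k=\mu\{\prod_{i\le k}v_f(X_i)\}$, and let $\sigma$ be the first $k$ with $W_k<e^{-bD}$. For $k<\sigma$, let $\mu_{(k)}$ be the corresponding posterior and $p_k=\mu_{(k)}(v_f)$. Then
$$W_{k+1}=W_kp_k(X_{k+1}),\qquad Q(p_k-1)^2=\mu_{(k)}^{\otimes2}(\rho).$$
For $t\ge0$ and $k<n$, the bound $W_k\ge e^{-bD}$ on $\{k<\sigma\}$ gives
$$nE_Q\big[\mathbf 1_{k<\sigma}Q(p_k-1)^2\big]\le t+e^{2bD}\mu^{\otimes2}\big[(n\rho-t)_+(1+\rho)^k\big]\le t+e^{(2b+4)D-(s-1)t}.$$
The last step uses (8) and the inequality $(x-t)_+e^x\le e^{t+s(x-t)}$, valid for $s\ge2$.

Take $t=\{(2b+4)D+\log s\}/(s-1)$. The martingale differences $d_k=\mathbf 1_{k<\sigma}\{p_k(X_{k+1})-1\}$ then satisfy
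$$V:=\sum_{k<n}E_Qd_k^2\le t+1/s=o(D).$$
By convexity and (7),
$$Q(p_k<1/2)\le4\sup_fQ(3/4-v_f)_+\le8Hr/n .$$
So all the $d_k$ are at least $-1/2$ outside an event of probability at most $8Hr$. When they are, $\sigma\le n$ implies
$$-bD>\log W_\sigma\ge\sum_{k<n}d_k-\sum_{k<n}d_k^2 .$$
This has probability at most $(\sqrt V+V)/(bD)$, which tends to zero. ∎

### 5.2. Proof of Theorem 1

By (L) there is $r_n\to0$ such that the inequality in (7) holds throughout $S_n$. In particular $Qf\to1$ uniformly over $S_n$ and $\mathcal Q_H$. We first record three estimates.

Let $\delta=(1-1/H)/2$. For $g\in\mathcal G$, the density $1+2\delta g$ defines a member of $\mathcal Q_H$. Since $e^x\le1+2x$ on $[0,1/2]$,
$$\nu_n(e^{\delta nP_0fg})\le1+e^{\kappa_n(H)}\le2e^{\kappa_n(H)}. \tag{9}$$

Next let $\eta=1/(2H)$ and $p=1+\eta/2$. For $Q\in\mathcal Q_H$, the distribution $Q'=Q+\eta(Q-P_0)$ lies in $\mathcal Q_{2H}$, and $Q'f-1=(1+\eta)(Qf-1)$. Therefore
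$$Q'f\ge(Qf)^p\quad\text{whenever }f\in S_n\text{ and }Qf\ge1. \tag{10}$$

Finally let $\bar f=\nu_n(f)$, so that $M_n(Q)\ge(Q\bar f)^n$. If $x=1-Q\bar f>0$, apply the same inequality to $P_0-(Q-P_0)/H\in\mathcal Q_H$. This gives $\kappa_n(H)\ge n\log(1+x/H)\ge nx/(2H)$. Thus in every case
$$\log M_n(Q)\ge-4H\kappa_n(H). \tag{11}$$

*Part (i).* Define $d\mu_n=(Qf)^nd\nu_n/M_n(Q)$. By (10), $\nu_n[(Qf)^{pn}]\le1+e^{\kappa_n(2H)}$. Hölder's inequality, (9) and (11) show that Lemma 5 applies to $\mu_n$, with $\delta(1-1/p)$ in place of $\delta$ and with $D_n$ constant. Hence $(1-R_n/M_n(Q))_+\to0$ in probability. Since $R_n/M_n(Q)$ is nonnegative with mean one, it tends to one in $L^1$. As $M_n(Q)$ is bounded, the claim follows.

*Part (ii).* Write $\kappa=\kappa_n(H)$ and choose $Q\in\mathcal Q_H$ with $M_n(Q)\ge e^\kappa/2$. Put $A_j=\{f\in S_n:n\log Qf\ge j\}$. Since
$$M_n(Q)\le1+\sum_{j\ge0}e^{j+1}\nu_n(A_j)$$
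and $\sum_je^{-\eta j/4}<\infty$, some $j=j_n$ satisfies
$$e^{(1+\eta/4)j}\nu_n(A_j)\ge ce^\kappa .$$
This forces $j\to\infty$ and $\kappa+\log\{2/\nu_n(A_j)\}\le2j$. By (9), Lemma 5 applies to $\nu_n(\cdot\mid A_j)$ with $D_n=2j$.

Use the lemma under $Q'$, with $b=\eta/16$. By (10), with probability tending to one,
$$R_n\ge e^{pj}\nu_n(A_j)e^{-\eta j/8}\ge ce^{\kappa+\eta j/8}.$$
Now apply (1).

*Part (iii).* Sufficiency follows from part (i), (11) and (1). Conversely, suppose the approximation is valid. By part (ii), applied along subsequences, every $\kappa_n(H)$ is bounded. By (1), $R_n\le1+o_P(1)$ uniformly, so part (i) gives $\kappa_n(H)\to0$. Then $R_n\to1$ by part (i) and (11). Finally (1) forces $\pi(S_n\mid X)\to0$, and hence $\lambda_nB_n^\star\to0$. ∎

### 5.3. Proof of Theorem 3

Write $S=S(\epsilon)$, $\nu=\nu^\epsilon$, $T=\epsilon-\Phi$ and $\bar f=\nu(f_w)$. Since $\Phi$ is convex, both $\nu$ and $F$ are log-concave. We use the Prékopa–Leindler inequality in the following form. If nonnegative measurable functions satisfy $J_1(w)J_2(w')\le J_3((w+w')/2)^2$ on $S\times S$, then
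$$\nu(J_1)\nu(J_2)\le\nu(J_3)^2 .$$
In a Banach space this follows from log-concavity, applied to level sets, and the one-dimensional inequality.

**Step 1: the law of $T$.** We use a classical argument for increasing failure rates (Barlow and Proschan, 1975). The function $\bar G(t)=\nu(T\ge t)$ is log-concave with $\bar G(0)=1$. Hence $\bar G(t+x)\le\bar G(t)\bar G(x)$, and
$$\tau-t\le\int_t^\infty\bar G\le\tau\bar G(t).$$
Integrating the second inequality against $kt^{k-1}$ gives $\nu(T^{k+1})\le(k+1)\tau\nu(T^k)$. Consequently
$$\nu(T^k)\le k!\,\tau^k,\qquad\nu(e^{T/(2\tau)})\le2,\qquad\nu(T<x\tau)\le x. \tag{12}$$

**Step 2: concentration.** We adapt the midpoint argument for uniformly convex bodies of Arias-de-Reyna, Ball and Villa (1998), in the functional form of Maurey (1991) and Bobkov and Ledoux (2000). The relevant identity here is
$$\Phi\Big(\frac{w+w'}2\Big)=\frac{\Phi(w)+\Phi(w')}2+\log\Big(1-\frac{h^2(f_w,f_{w'})}2\Big).$$
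It implies $h^2(f_w,f_{w'})\le2T((w+w')/2)$ on $S\times S$. Suppose that $\ell$ is concave on $S$ and that $U(w)+V(w')\le h^2(f_w,f_{w'})/(2\tau)$. Prékopa–Leindler then gives
$$\nu(e^{U+\ell})\,\nu(e^{V+\ell})\le\nu(e^{T/(2\tau)+\ell})^2. \tag{13}$$

For bounded $g$, put $\psi(w)=P_0f_wg$ and $\gamma^2=\sup_SP_0f_wg^2$. By Cauchy–Schwarz,
$$t\psi(w)-t\psi(w')\le2|t|\gamma\,h(f_w,f_{w'})\le\frac{h^2(f_w,f_{w'})}{2\tau}+2t^2\gamma^2\tau .$$
Using (13) with $\ell=0$, then (12) and Jensen's inequality, we get
$$\nu\big(e^{t(\psi-\nu\psi)}\big)\le4e^{2t^2\gamma^2\tau}\quad(t\in\mathbb R),\qquad\operatorname{Var}_\nu\psi\le C\gamma^2\tau. \tag{14}$$

**Step 3: translations.** Let $u$ be as in (A2) and $m(w)=P_0f_wu$. The variance of $u$ under $f_{w+su}$ tends to one as $\epsilon,s\to0$, uniformly in $w\in S$. With the same uniformity,
$$m(w+su)=m(w)+s(1+o(1)),\qquad\Phi(w+su)=\Phi(w)+sm(w)+\tfrac12s^2(1+o(1)). \tag{15}$$
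We claim that
$$\nu(m^2)\ge c\tau\quad\text{for small }\epsilon. \tag{16}$$
Otherwise, along some sequence $\epsilon\to0$, the set $A=\{T\ge\tau/2,\ |m|\le\sqrt\tau/8\}$ has $\nu$-mass at least $1/2-o(1)$, by (12). By (15), its translate $A+\sqrt\tau\,u/2$ lies in $S$, and $m\ge\sqrt\tau/4$ there. By flatness the translate also has $\nu$-mass at least $1/2-o(1)$, which is a contradiction.

*In Steps 4 and 5, $\epsilon=\epsilon_n$, the sequence $\Delta_n=\Delta_n(\epsilon_n)$ is bounded, and $Q\in\mathcal Q_H$.*

**Step 4: predictive densities.** Let $z=n(Qf_w-1)$. Then $|\nu z|\le Hn\beta$. By (14), every exponential moment of $z$ is bounded and $\nu(z^2)\le C\Delta_n^2$. Moreover $n\log Qf_w=z(1+o(1))$ uniformly on $S$. With $a(w)=(Qf_w)^n/M_n(Q)$, we deduce that
$$c\le M_n(Q)\le C,\qquad\nu(a^2)\le C,\qquad M_n(Q)\to1\ \text{ if }\Delta_n\to0. \tag{17}$$

Put $v_w=e^w/Qe^w$ and $\ell_k(w)=\sum_{i\le k}\log v_w(X_i)$, which is concave in $w$. Define
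$$W_k=\nu(ae^{\ell_k}),\qquad d\mu_k=\frac{ae^{\ell_k}\,d\nu}{W_k},\qquad p_k=\mu_k(v_w),\qquad\bar v=\nu(v_w).$$
Thus $W_n=R_n/M_n(Q)=\prod_{k<n}p_k(X_{k+1})$.

Write $h_Q^2(v,v')=Q(\sqrt v-\sqrt{v'})^2$. In any normed space, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Hence
$$h_Q^2(v_w,v_{w'})\le4H^2h^2(f_w,f_{w'}).$$
For fixed data, set $y=(\bar v/p_k)^{1/2}$, $\theta=1/(8H^2\tau)$ and
$$U(w)=\theta\{1-Q(v_wy)\},\qquad V(w)=\theta\{1-Q(v_w/y)\}.$$
Since $v_wy+v_{w'}/y\ge2\sqrt{v_wv_{w'}}$, these functions are admissible in (13). They satisfy $\mu_kU+\nu V=\theta h_Q^2(p_k,\bar v)$.

Jensen's inequality gives $\log\nu(e^{V+\ell_k})\ge\nu V+\nu\ell_k$, and also
$$\log\nu(e^{U+\ell_k})\ge\log W_k+\mu_kU-\log\mu_k(a)=\mu_kU+2\log W_k-\log\nu(a^2e^{\ell_k}).$$
Substituting in (13), we find
$$\theta h_Q^2(p_k,\bar v)\le2\log\nu(e^{T/(2\tau)+\ell_k})+\log\nu(a^2e^{\ell_k})-2\log W_k-\nu\ell_k .$$
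Now $E_Qe^{\ell_k}=1$ and $\log W_k\ge\nu(a\ell_k)$, while $E_Q\ell_k\ge-kH\epsilon$ by (3). The right side therefore has expectation at most $2\log2+\log\nu(a^2)+3kH\epsilon$. Since $n^2\tau$ is bounded,
$$\sum_{k<n}E_Qh_Q^2(p_k,\bar v)\le Cn\tau(1+n\epsilon)\to0. \tag{18}$$

We next show that
$$nh^2(\bar f,1)\to0\quad\Longrightarrow\quad W_n\to1\text{ in probability.} \tag{19}$$
Joint convexity of $h_Q^2$ gives $h_Q^2(\bar v,\bar f)\le\nu[(1-\sqrt{Qf_w})^2]\le C/n^2$. Also $h_Q^2(\bar f,1)\le Hh^2(\bar f,1)$. So the premise of (19), together with (18), yields $\sum_{k<n}E_Qh_Q^2(p_k,1)\to0$.

Given the past, $d_k=\sqrt{p_k(X_{k+1})}-1$ has second moment $h_Q^2(p_k,1)$ and mean $-h_Q^2(p_k,1)/2$. Hence $\sum d_k^2$ and $\sum d_k$ tend to zero in probability, and $W_n=\prod(1+d_k)^2\to1$.

**Step 5: the posterior mass of $S$ vanishes.** Define $t>0$ by $nt^2=(\epsilon+1/n)^{1/2}$, and let $A=\{w\in S:|m(w)|\le t\}$. Fix an integer $J$. By (15), the sets $A+3jtu$ with $|j|\le J$ are disjoint, and for $w\in A$,
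$$\frac{L_n(f_{w+3jtu})}{L_n(f_w)}=\exp\Big\{3jt\sum_iu(X_i)+o(1)\Big\}.$$
Pair $j$ with $-j$, and use flatness and $e^x+e^{-x}\ge2$. Whatever the data,
$$\int L_n\,d\pi\ge(2J+1)(1-o(1))\int_AL_n\,d\pi .$$
As $J$ is arbitrary, $\pi(A\mid X)\to0$.

For the remainder, $\pi(S\setminus A\mid X)\le\nu(\mathbf 1_{A^c}ae^{\ell_n})/W_n$. By Cauchy–Schwarz, (14) and (17), the numerator has expectation at most $Ce^{-cn^2t^2}$. By (4), $|\log W_n|=O_P(1+n\epsilon)=o_P(n^2t^2)$. Thus $\pi(S\mid X)\to0$, and (1) becomes
$$B_n/B_n^\star=R_n(1+o_P(1)). \tag{20}$$

**Step 6: parts (i) and (ii).** If $\Delta_n\to0$, then $nh^2(\bar f,1)\le n\beta\to0$. Validity follows from (17), (19) and (20).

Now suppose that $\Delta_n$ is bounded and the approximation is valid. By (20), $R_n\to1$ uniformly. Take first $Q=P_0$, so that $W_n=R_n$ and $\bar v=\bar f$. Then $W_n\to1$ in $L^1$, and Doob's inequality gives $\min_{k\le n}W_k\to1$ in probability. The telescoping identity
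$$\sum_{k<n}E_{P_0}\big[\sqrt{W_k}\,h^2(p_k,1)\big]=2\big(1-E_{P_0}\sqrt{W_n}\big)$$
shows that $\sum_{k<n}h^2(p_k,1)\to0$ in probability. With (18), this yields $nh^2(\bar f,1)\to0$.

Thus (19) applies under every $Q$, and $M_n(Q)\to1$ uniformly on $\mathcal Q_2$. By (2),
$$n^2\sup_{g\in\mathcal G}\nu[(P_0f_wg)^2]\to0 .$$
Taking $g$ to be half the centred sign of $\bar f-1$ gives $n\beta\to0$. Taking $g=u/\|u\|_\infty$ and using (16) gives $n^2\tau\to0$. This proves (i).

Sufficiency in (ii) follows from (i). For necessity, note that $F$ is continuous on $(0,\infty)$ by log-concavity. So $\Delta_n(\cdot)$ is continuous, and $\Delta_n(0+)=0$. If its supremum over $(0,\epsilon_n]$ exceeds some $\eta>0$ along a subsequence, choose $\epsilon_n'\le\epsilon_n$ with $\Delta_n(\epsilon_n')=\eta$ along that subsequence. By (i), the approximation fails for these tolerances.

**Step 7: part (iii).** We show that linear functionals of $f_w$ are asymptotically Gaussian under $\nu$. Related phenomena are known for high-dimensional spheres (Diaconis and Freedman, 1987) and for Brownian motion with a small $L^2$ norm (Aurzada, Lifshits and Schickentanz, 2023).

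The case $\zeta=0$ is covered by (i), so let $\zeta>0$. Then $\beta=o(\sqrt\tau)$. Extend any flat $u_1$ with $P_0u_1^2=1$ to an orthonormal sequence $(u_j)$ of flat directions, and put
$$Z_j=\frac{P_0f_wu_j}{\sqrt\tau},\qquad Y=\frac T\tau .$$
By (12) and (14), all their moments under $\nu$ are bounded. Pass to any subsequence along which their finite-dimensional laws converge, and keep the same letters for the limit. Moments converge as well. By (12), $EY=1$, $EY^2\le2$ and $Y>0$ almost surely.

As in (15), translation by $s\sqrt\tau u_j$ sends $Z_i$ to $Z_i+s\mathbf 1_{i=j}+o(1)$ and $Y$ to $Y-sZ_j-s^2/2+o(1)$. Let $\phi$ be smooth with compact support in $\mathbb R^k\times(0,\infty)$, and let $j\le k$. For small fixed $|s|$, this translation and its inverse keep the set where $\phi(Z,Y)\neq0$ inside $S$. By flatness, the limiting expectation of $\phi$ is unchanged by the translation. Differentiating at $s=0$ gives
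$$E\big[\partial_j\phi(Z,Y)-Z_j\,\partial_y\phi(Z,Y)\big]=0 .$$
Smooth cutoffs extend this identity to polynomials divisible by $y$. Indeed all moments are finite, and a cutoff at $y\asymp\eta$ contributes at most the expectation of a polynomial times $\mathbf 1_{Y\le2\eta}$. In particular, for every polynomial $\psi$,
$$E[Y\partial_j\psi(Z)]=E[Z_j\psi(Z)],\qquad E[YZ_j^2]=\tfrac12EY^2\le1. \tag{21}$$

Choose $\psi=z_j$, $z_j^3$ and $z_i^2z_j$ in (21). This gives $EZ_j^2=1$, $EZ_j^4\le3$ and $EZ_i^2Z_j^2\le1$ for $i\ne j$. Hence $k^{-1}\sum_{j=2}^{k+1}Z_j^2\to1$ in $L^2$.

For $j\ge2$, the choice $\psi=z_1^lz_j$ gives $E[YZ_1^l]=E[Z_j^2Z_1^l]$. Averaging over $j$ yields $E[YZ_1^l]=EZ_1^l$. Now (21) with $j=1$ gives
$$EZ_1=0,\qquad EZ_1^{l+2}=(l+1)EZ_1^l\quad(l\ge0).$$
So $Z_1$ is standard normal, whatever the subsequence.

Finally let $g=q-1$ and let $u'$ be any flat direction. Since $g-u'$ is bounded, $\sup_SP_0f_w(g-u')^2\to\|g-u'\|_2^2$. By (14) and $\beta=o(\sqrt\tau)$,
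$$\limsup\tau^{-1}\nu\big[\{P_0f_w(g-u')\}^2\big]\le C\|g-u'\|_2^2 .$$
Flat directions are dense, so $z=nP_0f_wg$ converges in law to $\mathcal N(0,\zeta\chi^2(Q,P_0))$. Its exponential moments are bounded, and therefore $M_n(Q)\to\exp\{\zeta\chi^2(Q,P_0)/2\}$. We conclude by (19) and (20). ∎

### 5.4. Proof of Theorem 4

We use three standard facts.

- Gaussian measures are log-concave, and a real log-concave variable $\xi$ satisfies $E\exp(c|\xi|/E|\xi|)\le2$ for a universal $c$ (Borell, 1974).
- Translating a symmetric convex set does not increase its centred Gaussian measure (Anderson, 1955).
- A 1-Lipschitz function of a standard Gaussian vector falls $t$ or more below its mean with probability at most $e^{-t^2/2}$ (see Ledoux, 2001).

Take for $\mathbb W$ the continuous centred functions. On $S(\epsilon)$, with $\epsilon\le1$,
$$\|w\|_1=2P_0w_+\le\|f_w-1\|_1+2\epsilon\le4\sqrt\epsilon. \tag{22}$$
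Translation by $se_j$ multiplies the density of $\pi$ by $\exp\{-(sP_0we_j+s^2/2)/\sigma_j^2\}$. By (22), each $e_j$ is therefore flat. The measure $\nu^\epsilon$ is invariant under translations of the torus, so $\bar f=1$ and $\beta=0$.

**The order of $\tau$.** Let $\bar\alpha=\alpha/d$ and $s_N=N^{-1/2-\bar\alpha}$. The event $E_N=\{|\sigma_j\xi_j|\le s_N,\ j\le N\}$ has probability at least
$$\prod_{j\le N}c(j/N)^{1/2+\bar\alpha}\ge e^{-CN}.$$
Given $E_N$, the coefficients remain independent and symmetric. Since $e_j^2\le2$,
$$E[\Phi\mid E_N]\le\log E[P_0e^w\mid E_N]\le Ns_N^2+\sum_{j>N}\sigma_j^2\le CN^{-2\bar\alpha}.$$
Markov's inequality gives $F(\epsilon)\ge\exp(-C\epsilon^{-1/(2\bar\alpha)})$ for small $\epsilon$. In particular (A1) holds.

For the reverse bound, $\|\sum_{j\le N}\xi_je_j\|_1$ is a 1-Lipschitz function of $(\xi_j)$. Its mean is at least $c\sqrt N$, because $\sum_{j\le N}e_j^2$ is bounded by $2N$ and integrates to $N$. By (22), Anderson's inequality and Gaussian concentration,
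$$F(\epsilon)\le P\Big[cs_N\Big\|\sum_{j\le N}\xi_je_j\Big\|_1\le4\sqrt\epsilon\Big]\le e^{-c'N}$$
when $N$ is the integer part of a small enough multiple of $\epsilon^{-1/(2\bar\alpha)}$. Thus the convex function $\varphi=-\log F$ satisfies $\varphi(\epsilon)\asymp\epsilon^{-1/(2\bar\alpha)}$.

We have $\tau(\epsilon)=\int_0^\epsilon e^{\varphi(\epsilon)-\varphi(\epsilon-t)}dt$. Convexity gives
$$\tau(\epsilon)\le\frac{x}{\varphi(\epsilon)-\varphi(\epsilon+x)}\qquad(x>0), \tag{23}$$
and also $\varphi(\epsilon-t)-\varphi(\epsilon)\le2t\varphi(\epsilon/2)/\epsilon$ for $0\le t\le\epsilon/2$. Use the first bound with $x$ a large multiple of $\epsilon$, and insert the second in the integral. This proves $\tau(\epsilon)\asymp\epsilon^{1+d/(2\alpha)}$.

Theorem 3 now gives sufficiency in (i), and (ii) for finite $\zeta$.

**Divergence.** Suppose $n^2\tau(\epsilon)\to\infty$, where $\epsilon=\epsilon_n$. Since $Q\ne P_0$, some $u=\pm e_j$ has $\omega=Qu>0$. Choose $x\in(0,\epsilon)$ such that
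$$G:=\varphi(\epsilon-x)-\varphi(\epsilon)=\omega n\sqrt x/8 .$$
Such an $x$ exists because the difference is $O(x)$ near zero and diverges as $x\uparrow\epsilon$.

Put $\epsilon'=\epsilon-x$, $\tau'=\tau(\epsilon')$ and $\nu'=\nu^{\epsilon'}$. By (23), $\tau'\le x/G$, and so $n^2\tau'\le CG$. The definition of $\tau$ gives $\tau(\epsilon)\le x+\tau'$. Hence $n^2\tau(\epsilon)\le C(G^2+G)$, which forces $G\to\infty$. Also $\tau'\le C/n$, so $\epsilon'$ is bounded by a negative power of $n$.

Under $\nu'$, the variable $w(y)$ is log-concave and has the same law at every point $y$. By (22), its absolute mean is at most $4\sqrt{\epsilon'}$. Since $|\log f_w(y)|\le|w(y)|+\epsilon'$, Borell's inequality gives $\nu'(P_0|f_w-1|^k)\le C_k\epsilon'^{k/2}$ for each fixed $k$. With $r=\epsilon'^{1/4}$ and $k$ large,
$$\nu'\Big(nP_0\big[|f_w-1|\mathbf 1_{|f_w-1|>r}\big]\Big)\le C_knr^{k+1}=o(r).$$
Together with (14), this yields a set $A\subset S(\epsilon')$ with $\nu'(A)\ge1/2$, on which the inequality in (7) holds and
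$$|P_0f_wu|+|Qf_w-1|\le C\sqrt{\tau'}.$$
By (14), Lemma 5 applies to $\nu'(\cdot\mid A)$ with $\delta=1$ and $D_n=CG$. On $A$ we also have $(Qf_w)^n\ge e^{-C\sqrt G}$. Therefore
$$\nu'(\mathbf 1_AL_n)\ge e^{-o_P(G)}.$$

Take $s=\sqrt x/2$. Since $\tau'=o(x)$, (15) gives $\Phi(w+su)-\Phi(w)\le x$ on $A$. Thus $A+su\subset S(\epsilon)$, and flatness yields
$$R_n\ge(1-o(1))\,\frac{F(\epsilon')}{F(\epsilon)}\,\exp\Big\{s\sum_iu(X_i)-nx\Big\}\,\nu'(\mathbf 1_AL_n).$$
Here $F(\epsilon')/F(\epsilon)=e^{-G}$ and $nx=o(G)$. By the law of large numbers, $s\sum_iu(X_i)=4G(1+o_P(1))$. Hence $\log R_n\ge3G(1+o_P(1))$, and $B_n/B_n^\star\to\infty$ by (1). This completes (ii).

If $\epsilon_n$ is not $o(n^{-4\alpha/(2\alpha+d)})$, then $n^2\tau(\epsilon_n)$ has a subsequential limit in $(0,\infty]$. Part (ii) along that subsequence proves necessity in (i). ∎
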